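# Convergence rates of the duality bound method in partly convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many partition sets the duality bound method needs, with the best subdivision for a given $\varepsilon$, to bring its lower bound within $\varepsilon$ of the optimal value. For feasible partly convex programs with continuous semialgebraic data on compact sets and one nonconvex variable, the order of this number is $1$, $\log\log(1/\varepsilon)$, $\log(1/\varepsilon)$, $\varepsilon^{-r}$ or $\varepsilon^{-r}\log(1/\varepsilon)$, with $r>0$ rational. Each of these orders occurs. With three or more nonconvex variables, powers and iterated logarithms no longer suffice. For every $n\ge2$ we construct a bilinear program with $n$ nonconvex variables, satisfying Slater's condition, for which the order is $\varepsilon^{-1}\alpha_n(1/\varepsilon)$. Here $\alpha_n$ is the $n$-th function of the inverse Ackermann hierarchy. The lower bound holds for partition sets of any shape, and rectangles attain it.

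**Key words:** Partly convex programming, Branch and bound, Lagrangian duality, Rates of convergence, Inverse Ackermann hierarchy.

## 1. Introduction

The duality bound method branches on the nonconvex variables of a partly convex program and bounds each partition set by a Lagrangian dual problem. It was developed in Ben-Tal et al. (1994) and Dür and Horst (1997). Thoai (2002) studied its convergence for general partly convex programs and exhaustive subdivisions, and Tuy (2005) re-examined the hypotheses needed for such results. These theorems give no rate.

Quantitative work has concentrated on the convergence order of a bound and on the resulting cluster of boxes near a minimizer (Du and Kearfott, 1994; Kannan and Barton, 2017). For reduced-space Lagrangian bounds, see Kannan and Barton (2018). In Lipschitz optimization, Hansen et al. (1991) and Bachoc et al. (2021) estimate the cost of a certificate for a given instance by an integral. To our knowledge, it has not been determined which rates the duality bound method can have on a fixed program.

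In this article we study the least number $N(\varepsilon)$ of partition sets that certify accuracy $\varepsilon$. No subdivision rule can do better, so $N(\varepsilon)$ limits every quantitative version of Thoai's theorem. Our results concern feasible programs with continuous data on compact sets.

- For semialgebraic data and one nonconvex variable, we find all possible orders of $N(\varepsilon)$ (Theorem 1).
- For each $n\ge2$, an explicit bilinear program with $n$ nonconvex variables has $N(\varepsilon)$ of order $\varepsilon^{-1}\alpha_n(1/\varepsilon)$ (Theorem 2). For $n=3$ this is $\varepsilon^{-1}\log^*(1/\varepsilon)$.
- For bilinear programs with rational data, in any dimension, $N(\varepsilon)$ is either bounded or at least of order $\log\log(1/\varepsilon)$ (Theorem 3).

Theorem 1 uses the preparation theorem for semialgebraic functions, which is also the source of power-logarithm laws for volumes (Comte et al., 2000). The covering problem behind Theorem 2 is modelled on the stabbing of interval chains by Alon et al. (2008). Our two recursions follow the pattern of their work and of Yao (1982). What is added here is a variant that is the Lagrangian dual of one fixed bilinear program and that can be solved optimally by a tree of coordinate cuts.

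Section 2 fixes the notation. Sections 3 and 4 treat one and several nonconvex variables, respectively, and Section 5 concludes.

## 2. Preliminaries

Consider the program
$$
v^*=\min\{F(x,y):G_i(x,y)\le0\ (i=1,\dots,m),\ x\in X,\ y\in Y\}.\tag{P}
$$
Throughout, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^p$ are compact and convex, $F$ and the $G_i$ are continuous on $X\times Y$ and convex in $y$, and (P) is feasible. We call (P) *semialgebraic* if all these sets and functions are semialgebraic. We call it *bilinear* if $X,Y$ are polytopes and the functions are affine in each of $x,y$ separately.

The duality bound of a set $S\subset X$ is
$$
\mu(S)=\sup_{\lambda\ge0}\inf_{x\in S}w(x,\lambda),\qquad
w(x,\lambda)=\min_{y\in Y}\Big\{F(x,y)+\sum_i\lambda_iG_i(x,y)\Big\}.
$$
The algorithm starts from $X$ and repeatedly divides a partition set of least bound into finitely many convex sets. It deletes the sets whose bound is at least the best feasible value found.

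DEFINITION 1. Given $\varepsilon>0$, a set $S\subset X$ is *settled* if $\mu(S)\ge v^*-\varepsilon$. Let $N(\varepsilon)$ be the least number of settled convex sets covering $X$. If $X$ is a rectangle, let $R(\varepsilon)$ be the least number of settled rectangles into which $X$ can be divided by successive cuts, each perpendicular to a coordinate axis.

Subsets and closures of settled sets are settled. When the lower bound of the algorithm reaches $v^*-\varepsilon$, its existing and deleted partition sets are settled and cover $X$. Thus every such run generates at least $N(\varepsilon)$ sets. Conversely, a run following an optimal tree of cuts for this $\varepsilon$ reaches that bound after at most $R(\varepsilon)-1$ divisions. Clearly $N\le R$, with equality for $n=1$.

We write $f\asymp g$ if $f/g$ lies between two positive constants for all small $\varepsilon$. Constants may depend on the program. The $u$-fold iterate of a map $f$ is denoted by $f^{(u)}$.

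The first lemma is the known convergence statement in the form we need.

LEMMA 1. *For each $\varepsilon>0$ there is $\delta>0$ such that every subset of $X$ of diameter at most $\delta$ is settled.*

*Proof.* Fix $x\in X$. By the minimax theorem, $\sup_{\lambda\ge0}w(x,\lambda)$ is the optimal value of (P) with $x$ fixed, which is at least $v^*$. Hence $w(x,\lambda)>v^*-\varepsilon$ for some $\lambda\ge0$. By continuity, the same inequality holds in a neighbourhood of $x$. Take $\delta$ smaller than a Lebesgue number of the resulting cover of $X$. □

Besides the Tarski–Seidenberg theorem and $C^1$ cell decomposition (van den Dries, 1998), we use two facts.

**(A)** A positive semialgebraic function $f(\varepsilon)$ satisfies $f\asymp\varepsilon^\rho$ for some rational $\rho$. In particular, $1+|\log f|$ has order $1$ or $\log(1/\varepsilon)$.

**(B)** (Preparation theorem; see van den Dries and Speissegger, 2002.) The domain of a positive semialgebraic function $f(\varepsilon,x)$ of two real variables has a finite semialgebraic partition with the following property. On each part there are $\nu\in\mathbb Q$ and semialgebraic functions $a(\varepsilon)>0$ and $\theta(\varepsilon)$ such that $x\ne\theta(\varepsilon)$ and
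$$
\tfrac12\,a(\varepsilon)|x-\theta(\varepsilon)|^\nu\le f(\varepsilon,x)\le2\,a(\varepsilon)|x-\theta(\varepsilon)|^\nu .
$$

## 3. Rates for one nonconvex variable

In this section (P) is semialgebraic and $n=1$. We may assume $X=[0,1]$. Consider the orders
$$
1,\qquad\log\log\frac1\varepsilon,\qquad\log\frac1\varepsilon,\qquad
\varepsilon^{-r},\qquad\varepsilon^{-r}\log\frac1\varepsilon\qquad(r\in\mathbb Q,\ r>0).\tag{1}
$$
Suppressing $\varepsilon$ from the notation, put
$$
\varphi(x)=\sup\{x'\in[x,1]:[x,x']\text{ is settled}\},\qquad\sigma(x)=\varphi(x)-x.
$$
Both functions are semialgebraic in $(\varepsilon,x)$, and $\varphi$ is nondecreasing in $x$. By Lemma 1, $\sigma(x)>0$ for $x<1$. We may also take the number $\delta$ of that lemma to be a semialgebraic function of $\varepsilon$.

DEFINITION 2. A *piece* is an interval $J=[c(\varepsilon),d(\varepsilon)]\subset X$, defined for small $\varepsilon$, whose endpoints are semialgebraic. The least number of settled intervals covering it is denoted by $N(J)$.

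We shall repeatedly *split* a piece according to a finite semialgebraic partition of $\{(\varepsilon,x):x\in J\}$. By cell decomposition, for small $\varepsilon$ there are finitely many semialgebraic points of $J$, including its ends, such that each open interval between them lies in one part. Remove the open $\delta/2$-neighbourhoods of these points. The removed sets are settled, and what remains is a fixed number of pieces $J_i$, each lying in one part. Therefore
$$
N(J)\asymp1+\sum_iN(J_i).
$$
If every $N(J_i)$ has an order in (1), so does $N(J)$.

LEMMA 2. *Let $J=[c,d]$ be a piece and let $\psi$ be a monotone function on $J$, possibly depending on $\varepsilon$. Suppose that, for constants $C_1,C_2>0$, the quantity*
$$
|\psi(\min\{\varphi(x),d\})-\psi(x)|
$$
*is at most $C_2$ for all $x\in J$, and at least $C_1$ whenever $\varphi(x)<d$. Then $N(J)\asymp1+|\psi(d)-\psi(c)|$.*

*Proof.* Let $K$ be the least integer with $\varphi^{(K)}(c)\ge d$. Passing from left to right through a cover of $J$ by closed settled intervals, and using the monotonicity of $\varphi$, gives $N(J)\ge K$. Each interval $[x,\varphi(x)]$ is the union of two settled intervals, one of length at most $\delta$. Hence $N(J)\le2K+1$. Finally,
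$$
C_1(K-1)\le|\psi(d)-\psi(c)|\le C_2K.\qquad\square
$$

The next two lemmas deal with slowly and rapidly varying step lengths. Derivatives are taken with respect to $x$.

LEMMA 3. *If $\sigma$ is positive and $C^1$ on a piece $J$, with $|\sigma'|\le1/2$, then $N(J)$ has an order in (1).*

*Proof.* After splitting by (B), we may assume that $\sigma\asymp a|x-\theta|^\nu$ uniformly on $J$, with $\theta\notin J$. On $[x,\varphi(x)]\cap J$ the values of $\sigma$ lie between $\sigma(x)/2$ and $3\sigma(x)/2$. Thus Lemma 2 applies to a primitive of $1/\sigma$ and gives
$$
N(J)\asymp1+\frac1a\int_A^Bt^{-\nu}\,dt,
$$
where $0<A\le B$ are semialgebraic functions of $\varepsilon$.

For $\nu\ne1$, the last term is semialgebraic and (A) applies. For $\nu=1$, it equals $a^{-1}\log(B/A)$. If $B/A\to\infty$, then $\log(B/A)\asymp\log(1/\varepsilon)$. Otherwise $B/A$ is bounded, and $\log(B/A)$ is within constant factors of the semialgebraic function $B/A-1$. In all cases the order belongs to (1). □

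LEMMA 4. *If $\sigma$ is positive and $C^1$ on a piece $J$, with $|\sigma'|\ge1/2$, then $N(J)$ has order $1$, $\log\log(1/\varepsilon)$ or $\log(1/\varepsilon)$.*

*Proof.* For small $\varepsilon$ the sign of $\sigma'$ on $J=[c,d]$ is fixed. Put $T=\sigma$ if it is positive and $T=1/\sigma$ if it is negative. Then $T$ is strictly increasing on $J$.

Split $J$ according to whether $\varphi(x)<d$. A piece on which $\varphi(x)\ge d$ needs a bounded number of settled intervals. On the other pieces, the mean value theorem gives
$$
g:=T(\varphi(x))/T(x)\ge3/2.
$$
Thus each step increases $u=\log T$ by $\Delta=\log g\ge\log(3/2)$. In particular, a piece on which $u$ has bounded variation, uniformly in $\varepsilon$, needs a bounded number of intervals.

Regard $g$ as a semialgebraic function of $(\varepsilon,T)$ and apply (B). Split further at $T=|\theta|/2$ and $T=2|\theta|$. Between these values $u$ varies by at most $\log4$. Below them $|T-\theta|\asymp|\theta|$, and above them $|T-\theta|\asymp T$. It therefore remains to consider a piece $J'=[c',d']$ on which
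$$
|\Delta-\zeta|\le C,\qquad\zeta=\log b(\varepsilon)+\nu u,\tag{2}
$$
with $b>0$ semialgebraic, $\nu$ rational and $C$ constant.

Suppose first that $\nu=0$. Then $\Delta\asymp1+|\log b|$, so Lemma 2 yields
$$
N(J')\asymp1+\frac{\log\big(T(d')/T(c')\big)}{1+|\log b|}.
$$
By (A), this has order $1$ or $\log(1/\varepsilon)$.

Now let $\nu\ne0$. Choose a large constant $Z$ and split according to the semialgebraic condition $bT^\nu\ge e^Z$. Where it fails, we have $-C\le\zeta\le Z$, so the variation of $u$ is bounded. Hence we may assume $\zeta\ge Z$ on $J'$. By (2), one step changes $\zeta$ into $\zeta^+=\zeta+\nu\Delta$, where
$$
|\zeta^+-(1+\nu)\zeta|\le|\nu|C.
$$

If $\nu\le-1$, then $\zeta^+\le|\nu|C<Z$. A single step leaves $J'$, and $N(J')$ is bounded.

If $\nu>-1$, then for $Z$ large enough the ratio $\zeta^+/\zeta$ stays in a compact subset of $(0,\infty)\setminus\{1\}$. Lemma 2 with $\psi=\log\zeta$ gives
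$$
N(J')\asymp1+\big|\log\big(\zeta(d')/\zeta(c')\big)\big|.
$$
Each of $\zeta(c'),\zeta(d')$ is at least $Z$ and is the logarithm of a semialgebraic function. By (A), each has order $1$ or $\log(1/\varepsilon)$. Thus $N(J')$ has order $1$ or $\log\log(1/\varepsilon)$. □

LEMMA 5. *Every order in (1) occurs for a semialgebraic program with $n=1$. The first three occur for bilinear programs.*

*Proof.* Order $1$ occurs when $F$ and the $G_i$ vanish identically. In the three examples below, $v^*=0$. We write $t_+=\max\{t,0\}$.

(a) On $X=[0,1/2]$ and $Y=[0,1]^3$, minimize $x(y_3-y_1)$ subject to $y_1-xy_2\le0$ and $y_2-y_3\le0$. Then
$$
w(x,\lambda)=-(x-\lambda_1)_+-(x\lambda_1-\lambda_2)_+-(\lambda_2-x)_+.
$$
If $b^2\le a+\varepsilon$, the choice $\lambda=(b,b^2)$ shows that $[a,b]$ is settled. The points $2^{-2^j}$ therefore give a cover of size $O(\log\log(1/\varepsilon))$.

Conversely, on a settled interval $[a,b]$ some $\lambda$ gives $w\ge-2\varepsilon$. Hence $\lambda_1\ge b-2\varepsilon$, $\lambda_2\ge b^2-3\varepsilon$ and $b^2\le a+5\varepsilon$. So passing one settled interval reduces $\log(2/\max\{x,5\varepsilon\})$ by a factor of at most two. It follows that $N\asymp\log\log(1/\varepsilon)$.

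(b) On $X=[0,1]$ and $Y=[0,1]^2$, minimize $x(2y_2-y_1)$ subject to $y_1-y_2\le0$. Here $w=-(x-\lambda)_+-(\lambda-2x)_+$. The interval $[a,b]$ is settled if $b\le2a+\varepsilon$, and only if $b\le2a+4\varepsilon$. Hence $N\asymp\log(1/\varepsilon)$.

(c) Given a rational $r>0$, choose an integer $q>r$ and put $\kappa=q/(q-r)>1$. Let $e\in\{0,1\}$. On $X=[0,1]$ and $Y=[-1,1]\times[0,1]$, minimize $-y_2$ subject to
$$
y_1\le0,\qquad-y_1\le0,\qquad|x^ey_1|^\kappa+y_2^q-xy_1\le0.
$$
For an interval $I$, put
$$
D(I)=\min_{t\in\mathbb R}\ \max_{x\in I,\ |y|\le1}\big\{(x-t)y-|x^ey|^\kappa\big\}\in[0,1].
$$
Let $\lambda>0$ be the multiplier of the last constraint, and write the difference of the first two multipliers as $\lambda t$. The case $\lambda=0$ gives a bound of at most $-1$ and can be ignored. By the minimax theorem,
$$
\mu(I)=\sup_{\lambda>0}\min_{0\le y_2\le1}\{-y_2+\lambda(y_2^q-D(I))\}=-D(I)^{1/q}.
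$$
Thus $I$ is settled exactly when some $t$ satisfies, for all $x\in I$,
$$
|x-t|\le\min_{0<y\le1}\big\{\varepsilon^q/y+x^{e\kappa}y^{\kappa-1}\big\}.\tag{3}
$$

Put $\rho(x)=\varepsilon^q+\varepsilon^rx^e$. The right side of (3) is at least $\varepsilon^q$, and it is at least $\varepsilon^rx^e$ by the weighted arithmetic-geometric mean inequality. Taking $y=\min\{1,\varepsilon^{q/\kappa}x^{-e}\}$ shows that it is at most $2\rho(x)$.

Consequently $[a,b]$ is settled if $b-a\le\rho(a)/2$, and only if $b-a\le4\rho(b)$. For $\varepsilon^r\le1/8$, the latter inequality implies $b-a\le8\rho(a)$. Lemma 2 applied to a primitive of $1/\rho$ gives $N\asymp\int_0^1dx/\rho(x)$. This has order $\varepsilon^{-r}$ for $e=0$ and order $\varepsilon^{-r}\log(1/\varepsilon)$ for $e=1$. □

THEOREM 1. *For every semialgebraic program (P) with $n=1$, the function $N(\varepsilon)$ has one of the orders (1). Each of these orders is attained by such a program.*

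*Proof.* Split $X$ into pieces on each of which $\sigma$ is positive and $C^1$, and either $|\sigma'|\le1/2$ throughout or $|\sigma'|\ge1/2$ throughout. Apply Lemmas 3 and 4. The second assertion is Lemma 5. □

## 4. Rates for several nonconvex variables

We first recall the inverse Ackermann hierarchy.

DEFINITION 3. For integers $u\ge0$, let $A_1(u)=2u$ and $A_{j+1}(u)=A_j^{(u)}(1)$. For $j\ge2$, let
$$
\alpha_j(t)=\min\{u\ge0:A_j(u)\ge t\}.
$$

Thus $A_2(u)=2^u$ and $A_3(u)$ is a tower of $u$ twos. For $t\ge1$ we have $\alpha_2(t)=\lceil\log_2t\rceil$ and $\alpha_3(t)=\log^*t$. For $j\ge2$, induction gives
$$
A_j(0)=1,\qquad A_j(u+1)=A_{j-1}(A_j(u))\ge2A_j(u).\tag{4}
$$
Hence $A_j(u)\ge2^u$, and multiplying $t$ by a positive constant changes $\alpha_j(t)$ by a bounded amount.

Fix $n\ge2$ and put $k=n-1$. The nonconvex variables are $x=(s,z_1,\dots,z_k)\in[0,1]^n$. We use the abbreviations
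$$
z_0=0,\qquad z_{k+1}=2z_k.
$$
The other variables are $y_0\in[-1,1]$ and $y_{i1},\dots,y_{i4}\in[0,1]$ for $i=0,\dots,k-1$. Our program is
$$
\begin{aligned}
\min\quad&y_0\\
\text{s.t.}\quad&(s+z_i)y_{i1}-(s-z_i)y_{i2}-z_{i+1}y_{i3}+(z_i+z_{i+2})y_{i4}-y_0\le0,\\
&y_{i2}-y_{i1}\le0,\qquad y_{i3}-y_{i4}\le0\qquad(i=0,\dots,k-1).
\end{aligned}\tag{P$_n$}
$$
The point $y=0$ is feasible for every $x$, and the three constraints with $i=k-1$ imply $y_0\ge0$. Hence $v^*=0$. For every $x$, all constraints are strict at $y_0=1$, $y_{i1}=y_{i4}=1/6$, $y_{i2}=y_{i3}=0$. This is Slater's condition.

The following lemma says that the dual bound offers $k$ types of certificate, and that mixing the types gains only a constant factor in the tolerance. The device is the homogenization used in disjunctive programming (Balas, 1998).

LEMMA 6. *For $0\le i<k$ and $t,\tau,h\ge0$, let $C_i(t,\tau;h)$ be the set of $x\in X$ satisfying*
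$$
|s-t|\le z_i+h,\qquad z_{i+1}-h\le\tau\le z_i+z_{i+2}+h.\tag{5}
$$
*(i) If $S\subset C_i(t,\tau;\varepsilon/2)$ and $z_{i+1}\le\tau$ on $S$, then $S$ is settled.*

*(ii) If $\varepsilon\le1/4$, every settled set is contained in some $C_i(t,\tau;4k\varepsilon)$.*

*Proof.* Denote the multipliers of the three constraints with index $i$ by $\pi_i,\xi_i,\eta_i$. Minimizing over each coordinate of $y$ gives
$$
\begin{aligned}
-w(x,\lambda)=\Big|1-\sum_i\pi_i\Big|+\sum_i\Big[&(|\xi_i-\pi_is|-\pi_iz_i)_++(\pi_iz_{i+1}-\eta_i)_+\\
&+(\eta_i-\pi_i(z_i+z_{i+2}))_+\Big].
\end{aligned}
$$
For (i), take $(\pi_i,\xi_i,\eta_i)=(1,t,\tau)$ and set all other multipliers to zero.

For (ii), choose $\lambda$ with $w\ge-2\varepsilon$ on the given set. Then $\sum_i\pi_i\ge1/2$, so $\pi_i\ge1/(2k)$ for some $i$. Each of the three terms with this index is at most $2\varepsilon$. Divide by $\pi_i$ and put $t=\xi_i/\pi_i$ and $\tau=\eta_i/\pi_i$. □

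The conditions (5) are homogeneous in $(x,t,\tau,h)$. In the next two proofs we rescale so that $h=1$ and $X=[0,W]^n$.

LEMMA 7. *For (P$_n$) and $0<\varepsilon\le1$,*
$$
R(\varepsilon)\le2^n\varepsilon^{-1}\big(1+\alpha_n(2/\varepsilon)\big).
$$

*Proof.* Put $W=2/\varepsilon$ and $c_j=2^{j-1}-1$. We prove the following claim by induction on $j=2,\dots,n$, with $i=n-j$.

*Let $S\subset[0,W]^n$ be a rectangle on which $z_i+1\ge a$ and $z_{i+1}\le B$, where $1\le a\le W$ and $a\le B$. Then coordinate cuts divide $S$ into at most*
$$
c_j\,\frac Wa\,\big(1+\alpha_j(B/a)\big)\tag{6}
$$
*settled rectangles.*

Call a subrectangle of $S$ *ready* if one number $\tau$ satisfies
$$
z_{i+1}\le\tau\le z_i+z_{i+2}+1
$$
throughout it. Cut a ready rectangle in the $s$-direction into at most $\lceil W/(2a)\rceil\le W/a$ parts of width at most $2a$. If $t$ is the midpoint of the $s$-side of a part, then $|s-t|\le a\le z_i+1$ there. By Lemma 6(i), all the parts are settled.

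Let $U=\alpha_j(B/a)$ and $g_u=aA_j(u)$ for $0\le u\le U$. Thus $g_0=a$ and $g_U\ge B$. Cut $S$ along the hyperplanes $z_{i+1}=g_u$, omitting here and below any cut that misses the interior. The part with $z_{i+1}\le a$ is ready, with $\tau=a$. There remain at most $U$ nonempty slabs
$$
g_u\le z_{i+1}\le g_{u+1}.
$$

If $j=2$, then $i+1=k$ and $g_{u+1}=2g_u\le2z_k=z_{i+2}$ on the slab. Each slab is ready with $\tau=g_{u+1}$, and (6) follows.

If $j>2$, cut each slab along $z_{i+2}=g_{u+1}$. The upper part is ready with $\tau=g_{u+1}$. The lower part satisfies the hypothesis of the claim for $j-1$, with $a'=g_u\le W$ and $B'=g_{u+1}$. By (4),
$$
\alpha_{j-1}(B'/a')\le\alpha_{j-1}(A_j(u+1))\le A_j(u).
$$
The lower part therefore needs at most
$$
c_{j-1}\frac{W}{aA_j(u)}\big(1+A_j(u)\big)\le2c_{j-1}\frac Wa
$$
rectangles. The total is at most $(W/a)\big(1+U(1+2c_{j-1})\big)$. Since $c_j=1+2c_{j-1}$, this proves (6).

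Finally, apply the claim to $S=[0,W]^n$ with $j=n$, $a=1$ and $B=W$. □

LEMMA 8. *For (P$_n$) there is $c>0$ such that, for all small $\varepsilon$, every cover of $X$ by settled sets, convex or not, has at least $c\,\varepsilon^{-1}\alpha_n(1/\varepsilon)$ members.*

*Proof.* For integers $a\ge5$, define
$$
f_1(a)=4a,\qquad f_{j+1}(a)=f_j^{(a^2)}(a).
$$
Then $f_j(a)\ge4a$. We first show by induction that
$$
f_j(a)\le A_j^{(2j)}(a).\tag{7}
$$
This holds with equality for $j=1$. Since $a\le A_{j+1}(a)$, we have
$$
A_j^{(v)}(a)\le A_{j+1}(v+a)\qquad(v\ge0).\tag{8}
$$
Thus (7) for $j$ gives $f_{j+1}(a)\le A_{j+1}(2ja^2+a)$. Moreover, $A_{j+1}(a)\ge2^a\ge a^2$, and each further application of $A_{j+1}$ at least doubles its argument. Hence
$$
A_{j+1}^{(2j+1)}(a)\ge2^{2j}a^2\ge2ja^2+a,
$$
which proves (7) for $j+1$.

Put
$$
W=\frac1{4k\varepsilon},\qquad H=\Big\lfloor\frac{\alpha_n(W)-1}{2k+1}\Big\rfloor,
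$$
and take $\varepsilon$ so small that $H\ge5$. By (7) and (8),
$$
f_k^{(H)}(H)\le A_k^{(2kH)}(H)\le A_n((2k+1)H)<W.\tag{9}
$$

Suppose that $M$ settled sets cover $X$. By Lemma 6(ii), after rescaling, $[0,W]^n$ is covered by $M$ sets of the form $C_i(t,\tau;1)$. We call $i$ the type and $\tau$ the mark of such a set. We shall find a segment in the $s$-direction that few of them meet.

To this end we choose nested intervals
$$
I_i=[a_i,f_{k-i}(a_i))\qquad(i=0,\dots,k-1).
$$
The interval $[H,f_k^{(H)}(H))$ is a disjoint union of $H$ intervals of the form $[a,f_k(a))$. Let $I_0$ be one containing the marks of at most $M/H$ sets. For $1\le i<k$, the interval $I_{i-1}$ is a disjoint union of $a_{i-1}^2$ intervals of the form $[a,f_{k-i}(a))$. Let $I_i$ be one containing the marks of at most $M/a_{i-1}^2$ sets. We have $H\le a_0\le\dots\le a_{k-1}$.

Fix $z_{i+1}=a_i+1$ for $0\le i<k$. By (9), these coordinates lie in $[0,W]$. We claim that
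$$
[z_{i+1}-1,\ z_i+z_{i+2}+1]\subset I_i\qquad(0\le i<k).\tag{10}
$$
The left endpoint is $a_i$. For $i<k-1$, the right endpoint is at most $2a_{i+1}+3<4a_{i+1}$, so it lies in $I_{i+1}$ or to the left of it. Since $I_{i+1}\subset I_i$, this gives (10). For $i=k-1$, the right endpoint is at most $3a_{k-1}+4<4a_{k-1}$, and (10) holds again.

Consider the segment $\{(s,z):0\le s\le W\}$. By (5) and (10), a set of type $i$ that meets it has its mark in $I_i$ and covers a length of at most $2(z_i+1)$. The sets of type $0$ therefore cover a total length of at most $2M/H$. For $i\ge1$, those of type $i$ cover at most
$$
2(a_{i-1}+2)\frac{M}{a_{i-1}^2}\le\frac{4M}{H}.
$$
The whole segment is covered, so $W\le4kM/H$. Thus $M\ge H/(16k^2\varepsilon)$, and $H\asymp\alpha_n(1/\varepsilon)$. □

Lemmas 7 and 8 together give the main example.

THEOREM 2. *Let $n\ge2$. The bilinear program (P$_n$) has $n$ nonconvex variables, $4n-3$ convex variables and $3n-3$ constraints, and it satisfies Slater's condition for every $x\in X$. For this program,*
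$$
N(\varepsilon)\asymp R(\varepsilon)\asymp\varepsilon^{-1}\alpha_n(1/\varepsilon).
$$

REMARK 1. For $n\ge3$, the factor $\alpha_n(1/\varepsilon)$ is unbounded but grows more slowly than every positive power of every iterated logarithm. Thus no product of real powers of $\varepsilon$ and of iterated logarithms of $1/\varepsilon$ gives the order of $N(\varepsilon)$. This already happens for (P$_3$), which has twelve variables and six constraints.

REMARK 2. In (P$_n$) every point $(x,0)$ is optimal, so all the work goes into proving optimality. The tree of Lemma 7 depends on $\varepsilon$. We do not claim that one subdivision process attains its size for all $\varepsilon$ at once.

One may ask whether the factor $\varepsilon^{-1}$ can be removed, leaving a bilinear program of order $\log^*(1/\varepsilon)$, say. For rational data it cannot: the first gap in (1) persists in every dimension.

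THEOREM 3. *Let (P) be bilinear with rational data and arbitrary $n$. Then either $N(\varepsilon)$ is bounded, or $N(\varepsilon)\ge c\log\log(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon$.*

*Proof.* The function $w(\cdot,\lambda)$ is the minimum of finitely many affine functions, one for each vertex of $Y$. Its upper level sets are therefore convex. Let $\varepsilon_M$ be the infimum of the numbers $\varepsilon>0$ satisfying
$$
\exists\,\lambda^1,\dots,\lambda^M\ge0\quad\forall x\in X:\qquad
\bigvee_{j=1}^M\ w(x,\lambda^j)\ge v^*-\varepsilon.\tag{11}
$$
Then $N(\varepsilon)\le M$ for $\varepsilon>\varepsilon_M$, and $N(\varepsilon)\le M$ implies $\varepsilon\ge\varepsilon_M$. If some $\varepsilon_M$ is zero, $N$ is bounded. Suppose that all are positive.

The number $v^*$ is algebraic, so it can be represented by one more existential variable with a fixed defining formula. Then (11) has one free variable and two quantifier blocks, of sizes $mM+1$ and $n$. Its polynomials have integer coefficients, with degrees and bit sizes bounded independently of $M$.

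We use the effective quantifier elimination theorem (Basu et al., 2006, Theorem 14.16). For one free variable, two blocks of sizes $k_1,k_2$, degree at most $d$ and bit size at most $\beta$, it gives an equivalent quantifier-free formula with integer coefficients of bit size $\beta d^{O(k_1k_2)}$. Here this is $2^{O(M)}$.

The endpoint $\varepsilon_M$ is a root of one of the nonzero polynomials in that formula. Cauchy's bound gives $\varepsilon_M\ge2^{-2^{O(M)}}$. Taking $M=N(\varepsilon)$ proves the assertion. □

Example (a) in the proof of Lemma 5 shows that Theorem 3 is sharp.

## 5. Conclusions

For continuous data on compact sets, convergence of the duality bound method says that $N(\varepsilon)$ is finite. For semialgebraic programs with one nonconvex variable, Theorem 1 sharpens this to a complete list of possible orders. Theorem 2 shows that no list built from powers and iterated logarithms covers three or more nonconvex variables, even for bilinear programs under Slater's condition. Each additional variable in our examples reaches a further level of the inverse Ackermann hierarchy, whether arbitrary convex sets or only rectangles are allowed.

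Two questions remain open. We do not know whether a factor such as $\log^*(1/\varepsilon)$ can occur with two nonconvex variables. We also do not know whether the exponent $\lim_{\varepsilon\to0}\log N(\varepsilon)/\log(1/\varepsilon)$ exists and is rational for every semialgebraic program, as it does for $n=1$.
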